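# Memory Requirements of Recursive Bayesian Filters with Dependent Log-Concave Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We bound the memory that a recursive Bayes filter needs in order to follow the exact posterior when each sensor may be chosen in response to the past. The model is assumed correct, with log-concave likelihoods and a log-concave prior having all exponential moments. We construct a randomized filter, consisting of one vector and a list of weighted measurements, whose total variation error is $O(\varepsilon)$ in probability, uniformly over an infinite horizon. When the noise is additive, as in location estimation, the list at any given time has $\widetilde O(H^2/\varepsilon^2)$ entries with probability $0.99$ (for small $\varepsilon$), where $H$ is one plus the information gathered so far. The dimension, the number of measurements and the shape of the noise enter only through $H$. Unless $\varepsilon$ is exponentially small, every filter needs this many bits in the worst case, up to logarithms. Additivity cannot be dropped. For $n$ readings of a steerable half-space sensor in fixed dimension $d\ge2$, order $(n/\varepsilon)^{(d-1)/(d+1)}$ stored half-spaces suffice. For small $\varepsilon$ and large $n$, as many bits are necessary, even when $H=O(\log n)$.**

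## I. Introduction

Consider the estimation of a random parameter $\theta\in\mathbb R^d$ from measurements

$$x_n=M_n\theta+z_n, \tag{1}$$

of which location estimation is the case $M_n=I$. If the sensor is carried by a robot, the matrix $M_n$ and the law of $z_n$ depend on where the robot has gone, and hence on earlier measurements. The exact posterior gains a factor at every step. A recursive filter must discard most of these factors without knowing which will matter later, and each error it makes feeds back into the choice of sensors.

De, Ribeiro, Moran and Koditschek [1] studied a scalar histogram filter in this setting. They assumed that each measurement contracts the mean-squared error (MSE), doubled the number of cells at regular intervals, and obtained convergence of the MSE to a neighborhood of zero. They proposed that a better filter could curb the growth of the representation and remain feasible in very high dimension. We determine when this is so for two basic classes of log-concave sensors.

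### A. Brief Literature Survey

Repeated approximation can be controlled when the state dynamics forget old errors [2], but a static parameter offers no such mechanism. For regular models, sequential Gaussian approximations satisfy online Bernstein–von Mises theorems [3], [4]. Tracking error is converted into predictive regret in [5], and [6] samples a growing log-concave posterior quickly while keeping all the data. None of these results gives a small, accurate representation for arbitrary nonsmooth noise under feedback.

The closest line of work is that on Bayesian coresets, which are weighted subsets of the data [7], [8]. Campbell [9] shows, under regularity conditions, that plain importance weighting needs a constant fraction of the data. He also obtains polylogarithmic size for weights optimized offline, under subexponentiality and alignment hypotheses.

Several of our ingredients have precedents. Subsampling only the remainder of a Taylor expansion is the control variate idea of [10]. Irrevocable selection by a running importance score appears in online row sampling [11], and online selection of bounded-noise constraints in [12]. Auxiliary coins whose bias depends on the parameter are used in Firefly Monte Carlo [13]. Memory-limited inference is surveyed in [14]. Our half-space filter rests on a theorem of Reisner, Schütt and Werner [15], and its exponent is familiar from cap coverings of convex bodies [16].

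### B. Organization and Contributions of this Paper

Sections II and III give the model and a single approximate update. The main results follow.

1. For any adaptively chosen log-concave sensors, the filter follows the exact posterior at all times (Theorem 6). Its MSE is then nearly optimal in every direction (Corollary 7).
2. For additive sensors (1), its list is bounded in terms of the information gathered, with no further dependence on dimension or time (Theorem 9). The bound therefore extends to a moving target with Gaussian dynamics (Corollary 10).
3. For steerable half-space sensors in fixed dimension $d\ge 2$, the optimal memory is polynomial in $n$, with exponent exactly $(d-1)/(d+1)$ (Theorem 11).
4. The bound in item 2 is nearly optimal in the worst case, and fails for every filter if the noise need not be log-concave (Theorem 12).

The proofs of items 1–3 construct a fictitious world, close to the real one, in which the approximate filter is exactly Bayesian. This lets us control the entire feedback loop at once.

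## II. Model Assumptions

The prior density $\pi_0$ is log-concave and satisfies $\int e^{b\cdot u}\pi_0(u)\,du<\infty$ for all $b$. Uniform priors on convex bodies and Gaussian priors both qualify.

The history $\mathcal F_n$ consists of a random seed independent of $\theta$, the first $n$ measurements, and the filter's random draws so far. At step $n$, a *sensor* $\ell_n(x\mid u)$ is chosen as a function of $\mathcal F_{n-1}$ and announced to the filter. It is a probability density in $x$ and is log-concave in $u$. Then $x_n$ is drawn from $\ell_n(\cdot\mid\theta)$.

The sensor is *additive* if $\ell_n(x\mid u)=f_n(x-M_nu)$ for a log-concave density $f_n$. Gaussian, Laplace and exponential noise are examples, as is uniform noise on any convex body. We assume no smoothness, excitation or identifiability.

Write $\mathsf P$ for the resulting law. The exact posterior and the information gathered are

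$$\pi_n(u)\propto\pi_0(u)\prod_{t\le n}\ell_t(x_t\mid u),\qquad H_n=I(\theta;\mathcal F_n)=\mathsf E\,\mathrm{KL}(\pi_n\|\pi_0).$$

Total variation distance is $d_{\rm tv}$, logarithms are natural, and $c,C$ are positive absolute constants unless subscripted.

### A. Standard Facts

Products, marginals and convolutions preserve log-concavity [17]. Borell's lemma [18] states that if $\mu$ is a log-concave probability measure, $K=-K$ is convex and $\mu(K)=\beta>0$, then $1-\mu(tK)\le\beta((1-\beta)/\beta)^{(t+1)/2}$ for $t\ge1$. We use two consequences:

$$\mu(K)\ge\tfrac45\implies1-\mu(tK)\le2^{-t-1}, \tag{2}$$

$$1-\mu(7K)\le16\,(1-\mu(K))^4. \tag{3}$$

Suppose two joint laws of a parameter and data are at total variation distance $\Delta$, with posteriors $\pi$ and $q$. The triangle inequality gives, under either law of the data,

$$\mathsf E\,d_{\rm tv}(\pi,q)\le2\Delta. \tag{4}$$

### B. Size of the Information

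For repeated location measurements, $H_n$ grows at most like $d\log n$, however irregular the noise.

**Proposition 1.** *Let $M_n=I$ and $f_n=f$ for all $n$. Let $f$ have differential entropy $\mathrm{Ent}(f)$ and total variance $\sigma^2$, and let $\mathsf E|\theta|^2\le\Gamma^2$. Then*

$$H_n\le d+\tfrac d2\log\frac{2\pi e(n^2\Gamma^2+\sigma^2)}{d}-\mathrm{Ent}(f).$$

*Proof.* Draw $z\sim f$ independently, and put $\zeta=\theta-z/n$ and $\lambda=n/(n+1)$. At $x_t$, the density $\lambda^df(\lambda(x-\zeta))$ equals $\lambda^df(\lambda z_t+(1-\lambda)z)$, which is at least $\lambda^df(z_t)^\lambda f(z)^{1-\lambda}$. Using it as a reference density gives $I(\theta;x_1,\dots,x_n\mid\zeta)\le nd\log(1/\lambda)\le d$. Also $I(\theta;\zeta)=\mathrm{Ent}(n\theta-z)-\mathrm{Ent}(f)$. Bound the first entropy by that of a Gaussian and add the two informations. □

## III. Approximate Representations

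The update always keeps the tangent plane of the log-likelihood. It keeps the remainder at random, with a probability determined by probing a dilated copy of the belief.

**Definition 2** (Approximate Update)**.** Let $q$ be a log-concave density with all exponential moments, let $e^{-F}$ be a log-concave likelihood with $\int qe^{-F}>0$, and let $\kappa\ge1$ be an integer.

1) Draw an *anchor* $y$ from the Bayes update $q^-\propto qe^{-F}$. Almost surely $g=\nabla F(y)$ exists. Define

$$D(u)=F(u)-F(y)-g\cdot(u-y),\qquad \phi(v)=D(y+v)+D(y-v)+(g\cdot v)^2.$$

2) Draw independent *probes* $u_1,\dots,u_\kappa$ from $q$. Let $Y_i=\min\{1,\phi(7(u_i-y))\}$, and let $\bar Y$ be their average.

3) Put $p=\kappa\bar Y$ if this is at most $1/2$, and $p=1$ otherwise. Draw $\xi\sim\mathrm{Bernoulli}(p)$.

4) Return $q^+\propto q\,e^{-g\cdot u}$ if $\xi=0$, and $q^+\propto q\,e^{-g\cdot u-D(u)/p}$ if $\xi=1$.

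The functions $D$ and $\phi$ are convex with values in $[0,\infty]$, and $\phi$ is even with $\phi(0)=0$. The output is again log-concave with all exponential moments. If $p=1$, it equals $q^-$.

Put $w(u)=e^{-g\cdot(u-y)}$ and $\psi_p(r)=r^2/(p+r)$, with $\psi_0(0)=0$. The error of the update will be controlled by

$$\Lambda=\mathbb I(p<1)\min\left\{1,\frac{\int qw\,\psi_p(D\wedge1)}{\int qw\,e^{-D}}\right\}. \tag{5}$$

**Lemma 3.** *For fixed $q$, $F$ and $y$, averaging over the probes gives $\mathsf E\Lambda\le32\,\mathsf E\bar Y/\kappa$.*

*Proof.* Let $\alpha(r)=\Pr(Y_1>r)$. If $\alpha(1/2)>1/5$, then $\mathsf E\bar Y\ge1/10$ and $\Pr(p<1)\le(4/5)^\kappa\le2/\kappa$, which proves the claim.

Otherwise, let $\mu$ be the law of $u_1-y$ and let $K_r=\{v:\phi(7v)\le r\}$. These sets are symmetric and convex, and $\mu(K_{1/2})\ge4/5$. On $K_{1/2}$ we have $|g\cdot v|\le1/7$ and $D(y+v)\le\phi(v)\le1/14$. Using (2) for the second estimate,

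$$\int qw\,e^{-D}\ge\tfrac12,\qquad\int qw^2\le e^{2/7}+\sum_{t\ge1}\left(\tfrac12e^{2/7}\right)^{t+1}\le4.$$

If $D(y+v)>r$, then $v\notin7K_r$. For $r<1$, (3) therefore gives $q(D>r)\le16\alpha(r)^4$, and the Cauchy–Schwarz inequality gives

$$\int_{D>r}qw\le8\alpha(r)^2=8\Pr(Y'\wedge Y''>r),$$

where $Y',Y''$ are two further independent copies of $Y_1$. Since $\psi_p$ increases from zero, integrating over $r$ yields

$$\mathsf E\Lambda\le16\,\mathsf E\,\psi_{Y_1+\dots+Y_\kappa}(Y'\wedge Y'').$$

Sort the $\kappa+2$ variables as $Y_{(1)}\ge\dots\ge Y_{(\kappa+2)}$, breaking ties at random. Independently of the sorted values, the larger of the ranks of $Y',Y''$ equals $k$ with probability $(k-1)/\binom{\kappa+2}2$. In that case $k-2$ of the probe values are at least $Y_{(k)}$, so the value of $\psi$ is at most $Y_{(k)}/(k-1)$. The last expectation is thus at most

$$\binom{\kappa+2}2^{-1}\sum_k\mathsf EY_{(k)}=\frac{2\,\mathsf E\bar Y}{\kappa+1}.\qquad\square$$

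### A. Histogram Form

Each belief can be read out as a histogram with few cells, provided that the cells follow its level sets.

**Proposition 4.** *For $0<\eta<1/2$, a log-concave density $q$ is within $2\eta$ in total variation of a histogram with $O((d+\log(1/\eta))/\eta)$ cells. Each cell is a difference of convex sets.*

*Proof.* Let $q^*=\sup q$. Log-concavity gives $q((u+u')/2)\ge\sqrt{q(u)q(u')}$. Integrating in $u$ and optimizing over $u'$ shows that $\int q\sqrt{q^*/q}\le2^d$. By Markov's inequality, the region where $\log(q^*/q)\ge2d\log2+2\log(1/\eta)$ has mass at most $\eta$. Make it one cell with level zero. Elsewhere, round $\log(q^*/q)$ up to a multiple of $\eta$. The resulting function lies below $q$ and has mass at least $1-2\eta$. Normalize it. □

Axis-parallel boxes cannot replace these cells. The affinity $\int\sqrt{qq'}$ between a standard Gaussian and any uniform law on a box is at most $\rho^d$ for an absolute $\rho<1$. A histogram of $k$ boxes is therefore at distance at least $1-\sqrt k\rho^d$ from that Gaussian.

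## IV. A Bayes Filter with Selective Memory

### A. Implementation

Fix $\varepsilon\in(0,1)$ and positive integers $\kappa_0\le\kappa_1\le\cdots$ with

$$\sum_{i\ge0}1/\kappa_i\le\varepsilon^2. \tag{6}$$

A summability condition of this kind appears in [1], indexed by time. Here the index is a clock $U_n$ driven by the probes.

Start with $q_0=\pi_0$ and $U_0=0$. At step $n$, obtain $q_n$ by applying Definition 2 to $q_{n-1}$, with $F=-\log\ell_n(x_n\mid\cdot)$ and $\kappa=\kappa_{\lfloor U_{n-1}\rfloor}$. Then set $U_n=U_{n-1}+\bar Y_n$.

Since $q_n>0$ wherever $\pi_n>0$, the update is defined $\mathsf P$-almost surely. When it is undefined, ignore the measurement. The belief has the form

$$q_n(u)\propto\pi_0(u)\,e^{-b_n\cdot u}\prod_{t\le n:\ \xi_t=1}\ell_t(x_t\mid u)^{1/p_t}.$$

The filter stores $b_n\in\mathbb R^d$, the clock, and $N_n=\sum_{t\le n}\xi_t$ measurements with their weights and sensors. A step uses one gradient and $\kappa+1$ samples from log-concave densities, a well-studied task [19]. We assume exact sampling and real arithmetic. The recursion runs on $q_n$ itself, with Proposition 4 used only for output.

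### B. Convergence Proof by Change of Measure

In this subsection the sensors need not be additive.

**Lemma 5.** *There is a law $\mathsf Q$ on histories and hidden states $\theta_0,\theta_1,\dots$ with the following properties.*

1) *Given the past, including hidden states, $x_n$ has density $\ell_n(\cdot\mid\theta_{n-1})$. Sensors, anchors and probes follow the same rules as under $\mathsf P$.*
2) *The conditional law of $\theta_n$ given $\mathcal F_n$ is $q_n$.*
3) *If $\theta_n=\theta$ for all $n$ under $\mathsf P$, then $d_{\rm tv}(\mathsf P,\mathsf Q)\le23\varepsilon$ on infinite paths.*

*Proof.* Draw $\theta_0\sim\pi_0$, and suppose that property 2 holds at time $n-1$. Generate the measurement, anchor and probes as in property 1. Given these and $\mathcal F_{n-1}$, the state $\theta_{n-1}$ has density $q^-$. If $p=1$, set $\xi=1$ and $\theta_n=\theta_{n-1}$.

Otherwise $p\le1/2$. Define the functions

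$$\gamma_0=1-p,\qquad\gamma_1=pe^{-D/p},\qquad\gamma=\gamma_0+\gamma_1,$$

with $\gamma_1=0$ if $p=0$. Put $r=D\wedge1$. Jensen's inequality gives $\gamma\ge e^{-D}$. Moreover $\gamma\le1$, $\gamma\le1-D+D^2/(2p)$ and $e^{-D}\ge1-D$. Hence

$$0\le\gamma-e^{-D}\le\min\{r^2/p,\,r\}\le2\psi_p(r). \tag{7}$$

*The biased coin.* Draw $\xi$ with success probability $\tilde p=(\gamma_1/\gamma)(\theta_{n-1})$. For $p>0$,

$$0\le p-\tilde p=\frac{p(1-p)(1-e^{-D/p})}{\gamma}\le\min\{p,r\}.$$

The divergence of this coin from the true coin is at most

$$\frac{(p-\tilde p)^2}{p(1-p)}\le\min\{1,4\psi_p(r)\}.$$

For $p=0$ the coins agree. Averaged over $\theta_{n-1}\sim q^-$, the divergence is thus at most $4\Lambda_n$.

*The redraw.* Define two measures by their densities,

$$\nu_\xi=q^-\,\frac{\gamma_\xi}{\gamma},\qquad\mu_\xi=\frac{qw\,\gamma_\xi}{\int qw\,e^{-D}},$$

and write $|\cdot|$ for total mass. Then $\nu_\xi\le\mu_\xi$ by (7). Given $\xi$, the state $\theta_{n-1}$ has law $\nu_\xi/|\nu_\xi|$, while $q_n=\mu_\xi/|\mu_\xi|$.

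With probability $|\nu_\xi|/|\mu_\xi|$, set $\theta_n=\theta_{n-1}$. Otherwise redraw $\theta_n$ from the normalization of $\mu_\xi-\nu_\xi$. This establishes property 2. The probability of a redraw is

$$\sum_\xi|\nu_\xi|\left(1-\frac{|\nu_\xi|}{|\mu_\xi|}\right)\le\min\Big\{1,\sum_\xi(|\mu_\xi|-|\nu_\xi|)\Big\}\le2\Lambda_n,$$

where the last step uses (7).

*Summation.* The steps with $U_{n-1}\in[i,i+1)$ advance the clock by at most 2 in total. Lemma 3 and (6) give

$$\sum_n\mathsf E_{\mathsf Q}\Lambda_n\le32\,\mathsf E_{\mathsf Q}\sum_n\frac{U_n-U_{n-1}}{\kappa_{\lfloor U_{n-1}\rfloor}}\le64\varepsilon^2.$$

Let $\mathsf P'$ use the true coins together with the same redraw rule. By the chain rule, $\mathrm{KL}(\mathsf Q\|\mathsf P')\le256\varepsilon^2$. Also $\mathsf Q(\text{some redraw})\le128\varepsilon^2$. On paths without redraws, $\mathsf P'\le\mathsf P$. Pinsker's inequality now gives, for every event $A$,

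$$\mathsf Q(A)-\mathsf P(A)\le\min\{1,128\varepsilon^2\}+\sqrt{128}\,\varepsilon\le23\varepsilon.\qquad\square$$

**Theorem 6.** *Under the assumptions of Section II and (6), every bounded stopping time $\tau$ satisfies $\mathsf E\,d_{\rm tv}(\pi_\tau,q_\tau)\le46\varepsilon$. For every $r>0$,*

$$\mathsf P\Big(\sup_{n\ge0}d_{\rm tv}(\pi_n,q_n)>r\Big)\le\frac{46\varepsilon}{r}.$$

*Proof.* Given $\mathcal F_\tau$, the state $\theta_\tau$ has law $\pi_\tau$ under $\mathsf P$ and law $q_\tau$ under $\mathsf Q$. Apply (4). For the second claim, stop when the distance first exceeds $r$ or at a fixed horizon, and let the horizon grow. □

**Corollary 7.** *Let $\tilde\theta_n$ be the mean of $q_n$, and let $0<r\le1/8$. With probability at least $1-46\varepsilon/r$, for all $n$ and all $v\in\mathbb R^d$,*

$$\mathsf E\big[(v\cdot(\tilde\theta_n-\theta))^2\mid\mathcal F_n\big]\le\big(1+Cr^2\log^2(1/r)\big)\,\mathsf{Var}[v\cdot\theta\mid\mathcal F_n].$$

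*Proof.* Suppose that $d_{\rm tv}(\pi_n,q_n)\le r$. Project both laws on $v\neq0$, and rescale so that the projection of $\pi_n$ has mean 0 and variance 1. Both projections are log-concave and give $[-4,4]$ mass at least $4/5$. By (2), their distribution functions differ at $t$ by at most $\min\{r,Ce^{-c|t|}\}$. Integrating shows that their means differ by at most $Cr\log(1/r)$. □

### C. Memory Bound using Supermartingales

The sensors are now additive. Define the filter's predictive density and a squared Hellinger distance from it:

$$m_t(x)=\int\ell_t(x\mid u)\,q_{t-1}(u)\,du,\qquad j_t(u)=1-\int\sqrt{\ell_t(x\mid u)\,m_t(x)}\,dx.$$

Let $a_t\in[0,1]$ be the smallest number with $q_{t-1}(j_t\le a_t)\ge9/10$. It is $\mathcal F_{t-1}$-measurable, and $q_{t-1}(j_t\ge a_t)\ge1/10$. The next lemma is the only place where additivity is used.

**Lemma 8.** $\mathsf E_{\mathsf Q}[U_t-U_{t-1}\mid\mathcal F_{t-1}]\le Ca_t$.

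*Proof.* Drop the time index, and let

$$h(v)^2=\tfrac12\int\big(\sqrt{f(z-Mv)}-\sqrt{f(z)}\big)^2dz.$$

The function $h$ is even and subadditive. Its sublevel sets are convex, because $1-h^2$ is log-concave.

Under $\mathsf Q$, the pair $(y,x)$ has the same conditional law as $(\theta_{t-1},x)$. Thus $y\sim q$, and $z=x-My$ has density $f$ and is independent of $y$ and the probes.

Fix $v$ and put $r_\pm=\sqrt{f(z\mp Mv)/f(z)}$. By the definition of $D$ and convexity,

$$r_+r_-=e^{-(D(y+v)+D(y-v))/2},\qquad\min\{r_+,r_-\}\le e^{-|g\cdot v|/2}.$$

The inequality $\min\{1,s\}\le3(1-e^{-s/2})$ for $s\ge0$ then gives

$$\min\{1,\phi(v)\}\le3(1-r_+r_-)+9(1-r_+)^2+9(1-r_-)^2.$$

The support of $f$ is convex, so $\mathsf E\,r_+r_-=1-h(2v)^2$. Also $\mathsf E(1-r_\pm)^2\le2h(v)^2$. The right side therefore has expectation at most $48h(v)^2$. Taking $v=7(u_1-y)$ yields

$$\mathsf E\bar Y\le48\cdot49\;\mathsf E\,h(u_1-y)^2,$$

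where $u_1,y$ are independent draws from $q$.

By the triangle inequality, $h(u_1-y)\le\sqrt{j(u_1)}+\sqrt{j(y)}$. Hence $K=\{h\le2\sqrt a\}$ has probability at least $0.81$ under the log-concave law of $u_1-y$. For integers $k\ge1$ we have $h\le2k\sqrt a$ on $kK$. By (2),

$$\mathsf E\,h(u_1-y)^2\le4a\Big(1+\sum_{k\ge1}(2k+1)2^{-k-1}\Big)=14a.\qquad\square$$

**Theorem 9.** *Under the assumptions of Theorem 6, suppose that all sensors are additive. For all integers $n,B\ge1$,*

$$\mathsf P(N_n>4B\kappa_B)\le C\left(\frac{H_n+1}{B}+\varepsilon\right).$$

*Proof.* We may assume $B\ge2$. Let $A_t=a_1+\dots+a_t$. Let $T$ be the first $t$ with $A_{t+1}>B$, or $n$ if that is earlier. Since $A$ is predictable, $T$ is a stopping time and $A_T\le B$. Put

$$J=\sum_{t\le T}a_t\,\mathbb I\big(j_t(\theta_{t-1})\ge a_t\big)\le B.$$

Property 2 of Lemma 5 gives $\mathsf E_{\mathsf Q}A_T\le10\,\mathsf E_{\mathsf Q}J$.

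Let $L_t=\int\pi_0(u)\prod_{k\le t}\ell_k(x_k\mid u)\,du$, and define

$$Z_t=\prod_{k\le t}e^{j_k(\theta_{k-1})}\sqrt{\frac{m_k(x_k)}{\ell_k(x_k\mid\theta_{k-1})}},\qquad R_t=\frac{L_t}{\prod_{k\le t}m_k(x_k)}.$$

Both are nonnegative $\mathsf Q$-supermartingales started at 1. For $Z$, use the filtration that includes the hidden states, together with $e^j(1-j)\le1$. For $R$, use $\mathcal F_t$ and the fact that $x_t$ has conditional density $m_t$.

Let $E$ be the event that the hidden state never changes and every $L_t$ is positive and finite. Then $\mathsf P(E)=1$, so $\mathsf Q(E^c)\le23\varepsilon$. On $E$,

$$J\le\sum_{t\le T}j_t(\theta_0)=\log Z_T+\tfrac12\log R_T+\tfrac12\iota,\qquad\iota=\log\frac{\pi_T(\theta_0)}{\pi_0(\theta_0)}.$$

Consequently

$$J\le Z_T+R_T+\min\{B,\iota^+\}\,\mathbb I(E)+B\,\mathbb I(E^c).$$

Under $\mathsf P$ we have $\mathsf E\iota\le H_n$ and $\mathsf Ee^{-\iota}\le1$, so $\mathsf E\iota^+\le H_n+1$. Transferring the bounded third term from $\mathsf Q$ to $\mathsf P$ gives

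$$\mathsf E_{\mathsf Q}A_T\le10\,(H_n+3+46B\varepsilon).$$

If $T<n$, then $A_T>B-1$. Lemma 8 gives $\mathsf E_{\mathsf Q}U_T\le C\,\mathsf E_{\mathsf Q}A_T$. By Markov's inequality,

$$\mathsf P(U_n>B)\le23\varepsilon+\mathsf Q(T<n)+\mathsf Q(U_T>B)\le C\left(\frac{H_n+1}B+\varepsilon\right).$$

Finally, $p_t\le2\kappa_B(U_t-U_{t-1})$ whenever $U_t\le B$. The probabilities $p_t$ at such steps sum to at most $2B\kappa_B$. Under $\mathsf P$, the product of $2^{\xi_t}e^{-p_t}$ over these steps is a supermartingale. Hence

$$\mathsf P(N_n>4B\kappa_B,\ U_n\le B)\le(e^2/16)^{B\kappa_B}\le1/B.\qquad\square$$

The schedule $\kappa_i=\lceil3\varepsilon^{-2}(i+2)\log^2(i+2)\rceil$ satisfies (6) and needs no knowledge of the horizon or the information. Put $H=H_n+1$ and $B=\lceil H/\delta\rceil$, where $0<\delta<1$. With probability at least $1-C(\delta+\varepsilon)$,

$$N_n\le C\,\frac{H^2\log^2(2H/\delta)}{\delta^2\varepsilon^2}. \tag{8}$$

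If a bound $H\ge H_n+1$ is known in advance, the schedule $\kappa_i=\lceil2(H+i)^2/(H\varepsilon^2)\rceil$ gives $N_n\le CH^2/(\delta^3\varepsilon^2)$ with the same probability. For the repeated location measurements of Proposition 1, either bound is polynomial in $d$ and $\log n$.

**Corollary 10** (Moving Target)**.** *Let $\vartheta_0,\vartheta_1,\dots\in\mathbb R^d$ be a known nondegenerate Gauss–Markov process, observed through adaptively chosen additive sensors $x_t=M_t\vartheta_t+z_t$. Theorems 6 and 9 hold for the posterior of the current state, with $H_n$ the information about the trajectory. Besides its list, the filter stores $O(d^2(N_n+1))$ numbers.*

*Proof.* Apply the theorems to $\theta=(\vartheta_0,\dots,\vartheta_n)$. Step $t$ uses only the $\vartheta_t$-coordinates of the anchor and probes, so the filter does not depend on the horizon. A past state whose measurement was discarded enters the belief only through Gaussian and exponential-linear factors, and can be integrated out exactly. This leaves one Gaussian factor between each pair of consecutive retained states, and one ending at the current state. □

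## V. Limits on Memory

A filter *has $W$ bits* if its state between steps takes at most $2^W$ values. It may use the time index and its own random tape for free, but it cannot reread earlier measurements or sensor announcements. It *has accuracy $\varepsilon$ at time $n$* if the belief computed from its state is within $\varepsilon$ of $\pi_n$ in expected total variation.

### A. Steerable Sensors

With additive noise, the edge of a likelihood falls at a random place. A robot that can position that edge can instead sweep it across the posterior in small steps. This changes the memory requirement from polylogarithmic to polynomial, already in the plane.

**Theorem 11.** *Fix $d\ge2$ and let $\theta$ be uniform on $[-1,1]^d$. Suppose that each sensor reports whether $\theta$ lies in an adaptively chosen half-space.*

1) *For $0<\varepsilon<1$, a deterministic filter storing at most $C_d(n/\varepsilon)^{(d-1)/(d+1)}$ half-spaces has accuracy $\varepsilon$ at every time up to $n$.*
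2) *If $\varepsilon\le c_d$ and $n\ge C_d\varepsilon^{-(d-1)/2}$, there is a sensor policy with $H_n\le\log(n+1)$ for which accuracy $\varepsilon$ at time $n$ requires $c_d(n/\varepsilon)^{(d-1)/(d+1)}$ bits.*

*Proof.* 1) By [15], a polytope with $N\ge C_d$ facets has a facet whose removal multiplies its volume by at most $1+C_dN^{-(d+1)/(d-1)}$. Let the belief be uniform on a polytope with fewer than $N$ facets. Intersect it with the reported half-space to obtain $K^-$. If $K^-$ has $N$ facets, remove the cheapest one. Call the result $K$.

Define a fictitious law that, with probability $1-\mathrm{vol}\,K^-/\mathrm{vol}\,K$, redraws the parameter uniformly from $K\setminus K^-$. Under this law the belief is the exact posterior. Up to time $n$, the law is within $C_dnN^{-(d+1)/(d-1)}$ of the true one. Apply (4) and choose $N$ accordingly.

2) Constants in this part may depend on $d$. Take a small $h>0$ and an integer $1\le k\le1/(4h)$, and put $\rho_j=1-2jh$ for $1\le j\le k$. Let $\mathcal N$ be a $\sqrt h$-net of the unit sphere with $O(h^{-(d-1)/2})$ points. The polytopes

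$$P_j=\{u:e\cdot u\le\rho_j\text{ for all }e\in\mathcal N\}$$

satisfy $\mathsf B(0,\rho_j)\subset P_j\subset\mathsf B(0,\rho_j+h)$.

Choose $N\asymp h^{-(d-1)/2}$ unit vectors $v_t$ at mutual distances at least $6\sqrt h$. The caps $P_j\cap\{v_t\cdot u>\rho_j-h\}$ are disjoint, because the direction of any point in cap $t$ is within $3\sqrt h$ of $v_t$. They also miss $P_{j+1}$. The hyperplane $v_t\cdot u=\rho_j-h/2$ splits each cap into an inner part $I_{jt}$ and an outer part $O_{jt}$. Comparison with the two balls shows that both have volume of order $h^{(d+1)/2}$.

The seed consists of independent fair bits $s_{jt}$. Round $j$ has three stages.

- Ask whether $e\cdot\theta>\rho_j$, for every $e\in\mathcal N$.
- For each $t$, ask whether $v_t\cdot\theta>\rho_j-h/2$ if $s_{jt}=1$. Otherwise ask a dummy question whose answer is surely no.
- For each $t$, ask whether $v_t\cdot\theta>\rho_j-h$.

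After the first yes, or after round $k$, ask only dummy questions. Given the seed, there are at most $n+1$ possible answer sequences, so $H_n\le\log(n+1)$.

Suppose $\theta\in I_{jt}$, an event independent of the seed. The first yes then occurs at question $t$ of the third stage of round $j$. The final posterior is uniform on $I_{jt}$ if $s_{jt}=1$, and on $I_{jt}\cup O_{jt}$ otherwise. These two laws are at distance at least $c_d$. Guess $s_{jt}$ by choosing the one nearer to the final belief. A wrong guess implies an error of at least $c_d/2$.

This guess is a function of $j$, $t$, the tape, and the filter's state after the second stage of round $j$. That state does not depend on $t$, since all answers so far were no. If $W\le N/2$, Fano's inequality shows that the average over $t$ of the probability of a wrong guess is at least $1/10$. Summing over the disjoint sets $I_{jt}$, the expected error is at least

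$$c\,kN\,h^{(d+1)/2}\ge c'kh.$$

Take $h=C'(\varepsilon/n)^{2/(d+1)}$ and $k=\lceil2\varepsilon/(c'h)\rceil$. The hypotheses give $h\le\varepsilon$ and $k\le1/(4h)$. The rounds use $O(\varepsilon h^{-(d+1)/2})$ questions, which is at most $n$ when $C'$ is large. Accuracy $\varepsilon$ thus forces $W>N/2\asymp(n/\varepsilon)^{(d-1)/(d+1)}$. □

In this construction a half-space is specified by its time index and one bit. The two parts of the theorem therefore agree, in bits, up to a factor $O(\log n)$.

### B. Additive Sensors

**Theorem 12.** *The following hold for $\theta\sim N(0,I_d)$ and scalar measurements of the form (1).*

1) *If $d\ge C$ and $e^{-d/20}\le\varepsilon\le c$, there is a sequence of $n$ log-concave sensors with $H_n\le d$ for which accuracy $\varepsilon$ at time $n$ requires $c\,d^2/(\varepsilon^2\log^6(d/\varepsilon))$ bits.*
2) *If the noise need not be log-concave, then for every $n\ge C$ there is a sequence of sensors with $H_n\le d=\lceil3\log_2n\rceil$ for which accuracy $c$ at time $n$ requires $n/8$ bits.*

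*Proof.* Let $n$ be large, put $r=\lceil3\log_2n\rceil$, and suppose $r\le d\le n$. Let $\eta>0$ be below a small absolute constant.

*Construction.* Greedily choose $n$ vectors in $\{0,1\}^r$, any four of which are linearly independent modulo 2. Distribute them evenly among $\lfloor d/r\rfloor$ disjoint blocks of coordinates. This gives $k_t\in\{0,1\}^d$ with the same independence property and $\sum_tk_tk_t^\top\preceq(3nr^2/d)I$. Put

$$\omega^2=20\log n,\qquad v_t=\omega k_t,\qquad\beta=\frac d{6nr^2\omega^2},$$

so that $2\beta\sum_tv_tv_t^\top\preceq I$. Let $x_t=v_t\cdot\theta+z_t$, where

$$f_t(z)\propto\exp\big(-\beta z^2-\eta n^{-1/2}s_t\cos z\big)$$

and $s_1,\dots,s_n$ are independent random signs announced one at a time.

Let $\mathsf P_0$ be the law with the cosine term removed. Each $f_t$ is a symmetric exponential tilt of a Gaussian by a function bounded by $\eta/\sqrt n$. Its divergence from that Gaussian is at most $\eta^2/(2n)$. Therefore

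$$d_{\rm tv}(\mathsf P,\mathsf P_0)\le\eta/2,\qquad H_n\le\eta^2/2+\beta\sum_t|v_t|^2\le d.$$

Fix the measurements. Under $\mathsf P_0$, the posterior $G$ is Gaussian with covariance at least $I/2$. The true posterior is

$$\pi^s(u)\propto G(u)\exp\Big(-\eta n^{-1/2}\sum_ts_t\cos(x_t-v_t\cdot u)\Big).$$

Call $s$ *good* if $d_{\rm tv}(\pi^s,G)\le8\eta$. By (4) and Markov's inequality, $s$ is good with $\mathsf P_0$-probability at least $7/8$.

*Separation.* Let $s$ be good and let $s'$ differ from it in at least $n/4$ places. Then $\log(\pi^s/\pi^{s'})=2\eta n^{-1/2}(X+\lambda)$, where $\lambda$ is constant and $X$ is a signed sum of the cosines at those places.

For every nonzero integer vector $k$, we have $|\mathsf E_Ge^{i\omega k\cdot u}|\le n^{-5}$. A signed sum of at most four of the $k_t$ can vanish only if each index occurs an even number of times. Expanding the cosines gives

$$|\mathsf E_GX|\le n^{-4},\qquad\mathsf E_GX^2\ge n/8-1,\qquad\mathsf E_GX^4\le3n^2+1.$$

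It follows that $\mathsf E_G(X+\lambda)^4\le C(\mathsf E_G(X+\lambda)^2)^2$ for every $\lambda$. By the Paley–Zygmund inequality, $G(|X+\lambda|\ge c_1\sqrt n)\ge c_1$ for an absolute $c_1>0$.

Goodness gives $G(\pi^s<G/2)\le16\eta\le c_1/2$. Thus $|\pi^s-\pi^{s'}|\ge c_1\eta G/2$ on a set of $G$-measure at least $c_1/2$. We conclude that $d_{\rm tv}(\pi^s,\pi^{s'})\ge2\rho$, where $\rho=c_1^2\eta/16$.

*Counting.* Fix the tape as well. For each of the $2^W$ possible outputs, the good $s$ with $\pi^s$ at distance less than $\rho$ from that output lie in a Hamming ball of radius $n/4$. Under $\mathsf P_0$ the signs are independent of the measurements. By Hoeffding's inequality,

$$\mathsf P_0(s\text{ good, error}<\rho)\le2^We^{-n/8}.$$

If the filter has accuracy $\rho/4$, the left side is at least $3/4-\eta/2-1/8\ge1/2$. Hence $W\ge n/8$ for large $n$.

For part 2, take $d=r$ and $\eta$ constant. For part 1, take $\eta=64\varepsilon/c_1^2$ and $n=\lfloor c\,d^2/(\varepsilon^2\log^6(d/\varepsilon))\rfloor$. The hypotheses give $r\le d\le n$. For small $c$ they also give $\eta n^{-1/2}\le2\beta$, which makes every $f_t$ log-concave. □

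## VI. Conclusions and Future Work

For additive log-concave noise, a recursive filter can follow the exact posterior indefinitely under arbitrary feedback, with a list of measurements whose length is nearly quadratic in the information gathered. This supports the high-dimensional proposal of [1], provided that histogram cells follow level sets of the belief. Steerable half-space sensors behave differently, requiring polynomial memory even when they gather only logarithmic information.

Our guarantees average over the prior and assume correct, known sensor models. The constants are large, and we have not studied finite precision or practical running time. The filter also never deletes a retained measurement. It remains open whether deletion can remove the dependence on $H_n$ in fixed dimension, up to iterated logarithms, under arbitrary feedback.
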